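\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
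\newcommand{\Zhat}{\hat{\Z}}
\newcommand{\What}{\hat{\W}}
\newcommand{\Hhat}{\hat{\Hb}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\pb}{\mathbf{p}}

\title{Imbalance with Less Trouble: A Short Proof of the SELI Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Simplex-Encoded-Labels Interpolation (SELI) geometry describes neural collapse when classes have unequal sizes. Thrampoulidis, Kini, Vakilian and Behnia proved that, under STEP imbalance, every global minimizer of the unconstrained-features SVM has this geometry. Their argument combines semidefinite duality with an explicit singular value decomposition of the label matrix. Here we prove the full theorem in about a page, by completing a square and applying the intermediate value theorem once. The crux is the positivity of certain multipliers, which we establish without computing them: they are positive for balanced classes, and a one-line identity keeps them from reaching zero as the class sizes move. The proof uses no convex relaxation, no duality theory and no formula for any singular value or vector. It applies to all class sizes.
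\end{abstract}

\section{Introduction}\label{sec:intro}

Why does a max-margin model with free features give every example the same margin, however rare its class? Must one solve for the geometry in order to see this? For balanced data, the classifiers and class means form a simplex equiangular tight frame (ETF), as in the \emph{neural collapse} phenomenon of Papyan, Han and Donoho~\cite{NC}, and symmetry makes equal margins natural. Imbalance destroys the symmetry. Yet Thrampoulidis et al.~\cite{SELI} showed that, with two distinct class sizes, the margins stay equal. The optimal logits are the centered one-hot labels, and the singular factors of that matrix give the classifiers and embeddings. They named this the \emph{SELI geometry}, and proved it through a semidefinite relaxation and a block-by-block computation.

In this paper we ask: \emph{Can the SELI geometry be derived directly from the non-convex problem, with no spectral computation?}

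\medskip
\noindent\textbf{Contributions.} We give such a derivation of \cite[Thm.~1]{SELI}, with all of its conclusions and in every dimension $d\geq k-1$, where $k$ is the number of classes. It has two parts. First, we write the objective as a constant, plus two squares, plus a weighted sum of the constraint slacks. Once the weights are known to be positive, this identity gives the optimal cost and all the minimizers together. Second, we prove positivity by deforming balanced class sizes into the given ones. This takes a few lines and replaces the main computation of~\cite{SELI}. Neither part restricts the class sizes. Table~\ref{table:intro} compares the available proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llp{4.7cm}p{4.5cm}@{}}
\toprule
 & \textbf{Class sizes} & \textbf{Optimality} & \textbf{Sign of the multipliers}\\
\midrule
\cite{SELI} & STEP & relaxation, strong duality, dual uniqueness, slackness, tightness & explicit SVD, then a check of each block\\[2pt]
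\cite{Abrahao} & any & primal feasibility, dual structure, zero duality gap & closed form, from a projection factorization\\[2pt]
Here & any & completing a square & intermediate value theorem\\
\bottomrule
\end{tabular}
\caption{Ingredients of proofs of the SELI geometry. The second row follows the outline in \cite[Sec.~3.3]{Abrahao}.}
\label{table:intro}
\end{table}

\subsection{Related works}\label{sec:related}

The unconstrained-features model (UFM) is due to \cite{Mixon,Fang}. For balanced classes, its minimizers are shown to be ETFs in \cite{Zhu} for regularized cross-entropy and in \cite{Ji} for the max-margin problem, among other works.

Our starting point is \cite{SELI}. We take from it the theorem, the choice of the product of the singular factors as the certificate of optimality, and the insight that the sign pattern of this product is what must be proved. Behnia et al.~\cite{Behnia} extend the theorem to logit-adjusted losses, still under STEP imbalance and with explicit singular factors. Hong and Ling~\cite{HongLing} treat finite regularization, and Zhao et al.~\cite{Zhao} study the corresponding problem for next-token prediction.

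The closest later work is by Abrahao~\cite[Thm.~2]{Abrahao}, who gives a ``twisted'' SELI geometry for general class sizes and class-dependent weight decay. We therefore do not claim the removal of the STEP assumption as new. That proof is a primal--dual argument whose sign condition is established in closed form. (Our comparison rests on the outline in its main text; we have not examined the appendix containing the details.) The argument here needs neither a dual program nor a closed form, and it covers the weighted margin problem too; see Sec.~\ref{sec:weights}.

Two classical ideas also lie behind our proof. Completing the square is the usual way to bound a nuclear norm by the Frobenius norms of two factors, a bound central to max-margin matrix factorization~\cite{Srebro}. Our sign lemma is a strict form, in a special case, of known results on square roots of M-matrices~\cite{AS,FS}; see Remark~\ref{rem:M}. We use none of these results as an input.

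\subsection{Organization}

Sec.~\ref{sec:setup} fixes the optimization problem. Sec.~\ref{sec:main} states the theorem with two consequences and outlines the argument, and Sec.~\ref{sec:out} concludes. The complete proof consists of Secs.~\ref{sec:SEL} and~\ref{sec:proof} of the Supplementary Material (SM).

\medskip
\noindent\textbf{Notation.} We write $[k]=\{1,\ldots,k\}$, $\A[i,j]$ for a matrix entry, and $\langle\A,\B\rangle=\tr(\A^T\B)$. The Frobenius norm is $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$ is the sum of the singular values. In $\R^k$, the all-ones vector is $\ones$ and the standard basis is $\e_1,\ldots,\e_k$. The orthogonal projection onto $\ones^\perp$ is $\Pb=\I_k-\frac1k\ones\ones^T$.

\section{Problem setup}\label{sec:setup}

There are $k\geq2$ classes and $n$ examples with labels $y_1,\ldots,y_n\in[k]$. In the UFM, the classifiers $\W=[\w_1,\ldots,\w_k]\in\R^{d\times k}$ and the embeddings $\Hb=[\h_1,\ldots,\h_n]\in\R^{d\times n}$ are both free variables.

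\subsection{The max-margin problem (UF-SVM)}

The unconstrained-features SVM is the non-convex program
\begin{equation}\label{eq:svm}
\mathrm{p}_*=\min_{\W,\Hb}\ \tfrac12\|\W\|_F^2+\tfrac12\|\Hb\|_F^2
\quad\text{subject to}\quad s_{ic}\geq0,\quad i\in[n],\ c\neq y_i,
\end{equation}
where $s_{ic}:=(\w_{y_i}-\w_c)^T\h_i-1$ is the \emph{slack} of example $i$ against class $c$.

\subsection{Class sizes}

Let $n_c$ be the number of examples with label $c$. We assume only that $n_c\geq1$ for all $c$. The $(R,\rho)$-STEP model of \cite{SELI} is the case in which $\rho k$ classes have size $n_{\min}$ and the others have size $Rn_{\min}$. We collect the labels and sizes in
\[
\Y=[\e_{y_1},\ldots,\e_{y_n}]\in\R^{k\times n},\qquad \N=\Y\Y^T=\diag(n_1,\ldots,n_k).
\]

\section{Global minimizers of the UF-SVM: SELI without duality}\label{sec:main}

The minimizers are expressed through the following matrix, introduced in \cite{SELI}.

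\begin{definition}[SEL matrix]\label{def:SEL}
The simplex-encoded-label (SEL) matrix is $\Zhat=\Pb\Y$, whose $i$-th column is $\e_{y_i}-\frac1k\ones$. It has rank $k-1$ (Sec.~\ref{sec:basic}). Fix any compact SVD $\Zhat=\Vb\Lam\Ub^T$, so that $\Vb^T\Vb=\Ub^T\Ub=\I_{k-1}$ and $\Lam$ is diagonal with positive diagonal entries.
\end{definition}

\begin{theorem}[SELI geometry; {\cite[Thm.~1]{SELI}} for STEP imbalance]\label{thm:SVM}
Let $d\geq k-1$, and let $n_1,\ldots,n_k\geq1$ be arbitrary. The minimum in \eqref{eq:svm} is attained. Every minimizer $(\What,\Hhat)$ satisfies $\mathrm{p}_*=\|\Zhat\|_*=\|\What\|_F^2=\|\Hhat\|_F^2$, together with:
\begin{enumerate}[label=(\roman*)]
\item $\What^T\Hhat=\Zhat$;
\item $\What^T\What=\Vb\Lam\Vb^T$ and $\Hhat^T\Hhat=\Ub\Lam\Ub^T$;
\item $\What=\Rb^T\Lam^{1/2}\Vb^T$ and $\Hhat=\Rb^T\Lam^{1/2}\Ub^T$ for some $\Rb\in\R^{(k-1)\times d}$ with $\Rb\Rb^T=\I_{k-1}$.
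\end{enumerate}
Conversely, every pair of the form (iii) is a minimizer.
\end{theorem}

\subsection{Two consequences: collapse and nuclear-norm uniqueness}

The first consequence recovers the collapse of embeddings. Its last assertion is the geometric meaning of our sign lemma.

\begin{corollary}\label{cor:NC}
At any minimizer, all embeddings of class $c$ equal one vector $\boldsymbol\mu_c$. The Gram matrix of $\boldsymbol\mu_1,\ldots,\boldsymbol\mu_k$ is $\Vb\Lam^{-1}\Vb^T$, and $\boldsymbol\mu_c^T\boldsymbol\mu_{c'}<0$ for all $c\neq c'$.
\end{corollary}

The regularization-path analysis in \cite{SELI} also uses a by-product of the original proof, namely that the convex relaxation has a unique solution. Although we bypass the relaxation, this fact follows from the theorem.

\begin{corollary}\label{cor:nuc}
Among all $\Z\in\R^{k\times n}$ with $\Z[y_i,i]-\Z[c,i]\geq1$ for $i\in[n]$ and $c\neq y_i$, the matrix $\Zhat$ is the only one of least nuclear norm.
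\end{corollary}

\subsection{Proof outline}\label{sec:sketch}

Put $\B=\Vb\Ub^T$ and $\A=\Vb\Lam^{-1}\Vb^T$. Expanding $\|\Hb-\W\B\|_F^2$ shows that the objective of \eqref{eq:svm} is identically equal to
\[
\|\Zhat\|_*+\tfrac12\|\Hb-\W\B\|_F^2+\tfrac1{2k}\|\W\ones\|_2^2+\sum_{i\in[n]}\sum_{c\neq y_i}\big(-\A[c,y_i]\big)\,s_{ic}.
\]
If $\A$ is negative off the diagonal, then at a minimizer both squares and all slacks vanish, and the theorem can be read off.

For the signs, we use the relation $\A\N\A=\Pb$. When $\N=\I_k$ we have $\A=\Pb$, which is negative off the diagonal. Now move $\N$ toward the actual class sizes. At the first moment that an off-diagonal entry of $\A$ reached zero, the same entry of $\A\N\A$ would be a sum of nonnegative terms. But that entry is always $-1/k$.

\begin{remark}[Comparison to the original proof]
The proof in \cite[Secs.~A.2, A.3, C.1]{SELI} (a)~constructs $\Ub,\Lam,\Vb$ explicitly; (b)~multiplies out $\Ub\Vb^T$ and checks its blocks; (c)~lifts \eqref{eq:svm} to a semidefinite program and reparameterizes the dual; (d)~proves that the dual optimum is unique; (e)~solves the matrix complementary-slackness equations; and (f)~shows that the lift is tight. Here Lemma~\ref{lem:sign} replaces (a) and (b), the expansion of one square and its equality case replace (c), (e) and (f), and (d) is not needed.
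\end{remark}

\section{Outlook: Beyond exact minimizers}\label{sec:out}

Equal margins persist under imbalance because the class means, which start at obtuse angles in the ETF, can never reach a right angle as the sizes change. The identity above also controls approximate solutions. A feasible pair of cost at most $\mathrm{p}_*+\epsilon$ has $\|\Hb-\W\B\|_F^2\leq2\epsilon$ and $s_{ic}\leq\epsilon/|\A[c,y_i]|$. These bounds may be useful for the conjecture of \cite{SELI} that gradient descent approaches the SELI geometry, which we do not address.

\newpage
\appendix

\section*{Guide to the Supplementary Material}

Sec.~\ref{sec:SEL} proves the sign lemma and Sec.~\ref{sec:proof} deduces Theorem~\ref{thm:SVM}. The remaining two subsections, which the theorem does not need, treat the corollaries and class-dependent weights.

\section{Properties of the SEL matrix}\label{sec:SEL}

\subsection{Elementary identities}\label{sec:basic}

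Every $\e_c$ is a column of $\Y$, so the range of $\Zhat=\Pb\Y$ is $\ones^\perp$. Thus $\Zhat$ has rank $k-1$, and
\begin{equation}\label{eq:V}
\Vb\Vb^T=\Pb,\qquad \Vb^T\ones=0.
\end{equation}
It follows that $\Vb^T\Y=\Vb^T\Zhat=\Lam\Ub^T$. With $\A:=\Vb\Lam^{-1}\Vb^T$ and $\B:=\Vb\Ub^T$, and since $\N=\Y\Y^T$, this gives
\begin{equation}\label{eq:basic}
\Vb^T\N\Vb=\Lam^2,\qquad \B=\A\Y.
\end{equation}

\subsection{The sign lemma}

\begin{lemma}\label{lem:sign}
All off-diagonal entries of $\A$ are strictly negative.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, set
\[
\N_t=(1-t)\I_k+t\N,\qquad
\A_t=\Vb\big((1-t)\I_{k-1}+t\Lam^2\big)^{-1/2}\Vb^T.
\]
The matrix in parentheses is diagonal with positive diagonal entries, so $\A_t$ is continuous in $t$, with $\A_0=\Pb$ and $\A_1=\A$. By \eqref{eq:basic}, that same matrix equals $\Vb^T\N_t\Vb$. Therefore
\[
\A_t\N_t\A_t=\Vb\Vb^T=\Pb .
\]
The function $m(t)=\max_{c\neq c'}\A_t[c,c']$ is continuous, and $m(0)=-1/k<0$. Suppose that $m(1)\geq0$. Then $m(t)=0$ for some $t$. For this $t$, all off-diagonal entries of $\A_t$ are nonpositive and one of them, say $\A_t[c,c']$, is zero. Consider
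\[
-\frac1k=\Pb[c,c']=\sum_{j\in[k]}\N_t[j,j]\,\A_t[c,j]\,\A_t[j,c'].
\]
The terms $j=c$ and $j=c'$ contain the factor $\A_t[c,c']=0$. Every other term is a positive number times two nonpositive numbers. So the sum is nonnegative, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:SVM}}\label{sec:proof}

\noindent\underline{\emph{Completing the square:}}
For $c\neq y_i$, let $\alpha_{ic}:=-\B[c,i]$. By \eqref{eq:basic} and Lemma~\ref{lem:sign}, $\alpha_{ic}=-\A[c,y_i]>0$. Each column of $\B$ sums to zero by \eqref{eq:V}, so the $i$-th column is $\sum_{c\neq y_i}\alpha_{ic}(\e_{y_i}-\e_c)$. Also, $\langle\B,\Zhat\rangle=\tr\Lam$ and $\Zhat[y_i,i]-\Zhat[c,i]=1$ for $c\neq y_i$. Hence, for all $\W$ and $\Hb$,
\[
\langle\W\B,\Hb\rangle-\tr\Lam=\langle\B,\W^T\Hb-\Zhat\rangle=\sum_{i\in[n]}\sum_{c\neq y_i}\alpha_{ic}s_{ic}.
\]
Since $\B\B^T=\Pb$, we have $\|\W\B\|_F^2=\|\W\|_F^2-\frac1k\|\W\ones\|_2^2$. Substituting these two formulas into the expansion of $\|\Hb-\W\B\|_F^2$ gives
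\begin{equation}\label{eq:key}
\tfrac12\|\W\|_F^2+\tfrac12\|\Hb\|_F^2
=\tr\Lam+\tfrac12\|\Hb-\W\B\|_F^2+\tfrac1{2k}\|\W\ones\|_2^2+\sum_{i\in[n]}\sum_{c\neq y_i}\alpha_{ic}s_{ic}.
\end{equation}

\medskip
\noindent\underline{\emph{The optimal cost:}}
By \eqref{eq:key}, every feasible pair costs at least $\tr\Lam$. Pairs of the form (iii) exist because $d\geq k-1$. Multiplying out shows that each such pair satisfies (i) and (ii). It is therefore feasible, and both of its squared Frobenius norms equal $\tr\Lam$. So all these pairs are minimizers, and $\mathrm{p}_*=\tr\Lam=\|\Zhat\|_*$. It remains to show that every minimizer has the form (iii).

\medskip
\noindent\underline{\emph{The equality case:}}
Let $(\What,\Hhat)$ be a minimizer. Since all $\alpha_{ic}$ are strictly positive, \eqref{eq:key} forces
\[
\Hhat=\What\Vb\Ub^T,\qquad \What\ones=0,\qquad s_{ic}=0\ \text{ for all } i\in[n],\ c\neq y_i.
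\]
By the third condition, the $i$-th column of $\What^T\Hhat$ is $\e_{y_i}$ plus a multiple of $\ones$. By the second, this column sums to zero. Thus $\What^T\Hhat=\Zhat$. By the first, $\Hhat\Ub=\What\Vb$, so we may define
\[
\Rb^T:=\What\Vb\Lam^{-1/2}=\Hhat\Ub\Lam^{-1/2}.
\]
Then $\Rb\Rb^T=\Lam^{-1/2}\Vb^T(\What^T\Hhat)\Ub\Lam^{-1/2}=\I_{k-1}$. Finally,
\[
\What=\What\Pb=\What\Vb\Vb^T=\Rb^T\Lam^{1/2}\Vb^T,\qquad
\Hhat=\What\Vb\Ub^T=\Rb^T\Lam^{1/2}\Ub^T,
\]
which is (iii). \qed

\subsection{Proofs of Corollaries~\ref{cor:NC} and~\ref{cor:nuc}}

\noindent\underline{\emph{Corollary~\ref{cor:NC}:}}
At a minimizer, $\Hhat=\What\B=\M\Y$ with $\M:=\What\A$. So the $i$-th embedding is column $y_i$ of $\M$. By (ii), $\M^T\M=\A\Vb\Lam\Vb^T\A=\A$, and Lemma~\ref{lem:sign} gives the signs. \qed

\medskip
\noindent\underline{\emph{Corollary~\ref{cor:nuc}:}}
The matrix $\Zhat$ satisfies the constraints. Suppose that $\Z$ does too, and that $\|\Z\|_*\leq\|\Zhat\|_*$. Splitting the singular values of $\Z$ evenly between two factors gives $\Z=\W^T\Hb$ with $d=k$ and $\|\W\|_F^2=\|\Hb\|_F^2=\|\Z\|_*$. This pair is feasible in \eqref{eq:svm} and costs at most $\mathrm{p}_*$, so (i) yields $\Z=\Zhat$. \qed

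\subsection{On class-dependent weights for the classifiers}\label{sec:weights}

The same proof gives the minimizers of the weighted margin problem considered in \cite[Thm.~2]{Abrahao}. For $\ab\in\R^k$ with positive entries, put
\[
\D=\diag(\ab)^{1/2},\qquad \Zhat_{\ab}=\Big(\I_k-\frac{\ones\ab^T}{\ones^T\ab}\Big)\Y .
\]

\begin{propo}
Let $d\geq k-1$, and let $\Vb\Lam\Ub^T$ now be a compact SVD of $\D\Zhat_{\ab}$. Under the constraints of \eqref{eq:svm}, the minimizers of $\frac12\|\W\D\|_F^2+\frac12\|\Hb\|_F^2$ are exactly the pairs with $\W\D=\Rb^T\Lam^{1/2}\Vb^T$ and $\Hb=\Rb^T\Lam^{1/2}\Ub^T$, where $\Rb\Rb^T=\I_{k-1}$.
\end{propo}

\begin{proof}
Let $\pb=\D\ones/\|\D\ones\|_2$ and redefine $\Pb=\I_k-\pb\pb^T$, so that $\D\Zhat_{\ab}=\Pb\D\Y$. Then Sec.~\ref{sec:basic} holds with $\pb$, $\D\Y$ and $\D\N\D$ in place of $\ones$, $\Y$ and $\N$. So does Lemma~\ref{lem:sign}, whose proof uses the value $-1/k$ only through its sign. Thus $\D\B=\D\A\D\Y$ has zero column sums, and $\alpha_{ic}:=-(\D\B)[c,i]>0$ for $c\neq y_i$. All margins of $\Zhat_{\ab}$ equal one and $\langle\D\B,\Zhat_{\ab}\rangle=\tr\Lam$. The expansion leading to \eqref{eq:key} now shows that the objective equals
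\[
\tr\Lam+\tfrac12\|\Hb-\W\D\B\|_F^2+\tfrac12\|\W\D\pb\|_2^2+\sum_{i\in[n]}\sum_{c\neq y_i}\alpha_{ic}s_{ic}.
\]
The stated pairs have logits $\Zhat_{\ab}$ and cost $\tr\Lam$, so they are optimal. Any minimizer therefore has $\Hb=\W\D\B$, $\W\ab=0$ and zero slacks. The last two conditions give $\W^T\Hb=\Zhat_{\ab}$. The construction of $\Rb$ in Sec.~\ref{sec:proof} then applies with $\W\D$ in place of $\What$.
\end{proof}

\end{document}
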